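# When Master Lists Guarantee Stability for Hospital Residents with Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instance of the Hospital Residents problem with sizes (HRS) may have no stable matching. Balasundaram, Krishnashree, Limaye and Nasre showed that one exists when the hospitals follow a generalised master list. We determine exactly which restrictions of this kind suffice. Fix the agents, their sizes and a family of master lists, each ranking all agents. Let any number of hospitals derive their possibly incomplete preference lists from this family. We prove that a stable matching exists for all capacities and all agent preferences if and only if the family avoids one kind of obstruction, which generalises the counterexample of McDermid and Manlove. For arbitrary sizes, the condition can be tested in polynomial time, and when it holds a stable matching can be computed in polynomial time. This includes instances on which deferred acceptance fails. We also obtain a dichotomy for hospitals that follow a fixed finite family of orders on same-sized classes of agents: either a stable matching always exists and can be computed efficiently, or deciding existence is NP-complete.

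## 1 Introduction

In the HRS problem, each agent occupies a given number of positions at the hospital to which it is assigned. An agent may represent a couple, a group of siblings or a refugee family. Sizes destroy the existence guarantee of Gale and Shapley [9]. McDermid and Manlove [18] gave a three-agent instance with no stable matching and proved that deciding existence is NP-hard.

A clearinghouse has little control over the preferences of agents, but it often sets the priorities of hospitals. It is therefore natural to ask which priorities make stability attainable. Balasundaram et al. [3] gave a sufficient condition, the *generalised master list*. The agents are divided into classes of equal-sized agents, and all hospitals rank the classes in the same order. Under this condition, two hospitals can never disagree about two agents of different sizes.

In this paper we give a condition that is both necessary and sufficient. The counterexample of [18] has two ingredients. At one hospital, the arrival of an agent $a$ pushes out a larger agent and so makes room for an agent $c$. Elsewhere, the rejection of $c$ causes $a$ to arrive. We show that a family of master lists can fail only if it can reproduce this pattern, with a set of agents pushed out and a longer chain of rejections. Every other family admits a polynomial-time algorithm.

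### 1.1 Notation and problem definition

An HRS instance has a set $\mathcal A$ of $n$ agents, a set $\mathcal H$ of hospitals and a set $E\subseteq\mathcal A\times\mathcal H$ of acceptable pairs. Agent $a$ has a positive integral size $s(a)$, and hospital $h$ has a positive integral capacity $q(h)$. Every agent or hospital $v$ has a strict order $\succ_v$ on its set $\mathcal N(v)$ of acceptable partners. Agents prefer being matched to being unmatched.

We write $s(X)=\sum_{x\in X}s(x)$, and we write $X+x$ and $X-x$ for adding and removing an element. For $D\subseteq E$, let $D(h)=\{a:(a,h)\in D\}$. A matching $M\subseteq E$ contains at most one pair of each agent and satisfies $s(M(h))\le q(h)$ for all $h$. The hospital of agent $a$ is denoted $M(a)$.

**Definition 1 (Stability [18]).** A pair $(a,h)\in E\setminus M$ *blocks* $M$ if $h\succ_a M(a)$ and $s(a)+s(\{x\in M(h):x\succ_h a\})\le q(h)$. A matching is *stable* if no pair blocks it.

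**Definition 2 (Safe family).** A *master list* is a strict order on all of $\mathcal A$. An instance *follows* a non-empty family $\mathcal L$ of master lists if each hospital $h$ comes with a list $L_h\in\mathcal L$ whose restriction to $\mathcal N(h)$ is $\succ_h$. Given the agents and their sizes, $\mathcal L$ is *safe* if every instance that follows $\mathcal L$ has a stable matching.

The number of hospitals, the capacities, the acceptable pairs and the agents' preferences are all unrestricted in this definition.

*Scanning a set.* Given $Y\subseteq\mathcal N(h)$, hospital $h$ goes through $Y$ in the order $L_h$ and *accepts* each agent for which it still has room. For a prefix $P$ of $L_h$, let $r(Y,P)$ be the capacity left once $Y\cap P$ has been scanned. An agent $y$, in $Y$ or not, *fits* $Y$ if $s(y)\le r(Y,P)$, where $P$ consists of the agents before $y$ in $L_h$. Thus the accepted members of $Y$ are the members that fit $Y$.

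**Proposition 3.** *A matching $M$ is stable if and only if, for every $h$, $M(h)$ is the set of accepted members of $\{y\in\mathcal N(h):h\succeq_y M(y)\}$.*

*Proof.* Let $M$ be stable and use induction along $L_h$. Members of $M(h)$ fit because $M$ respects the capacity. Any other member that fits would block $M$. Conversely, if the condition holds, an agent that prefers $h$ to its partner does not fit, so it does not block with $h$. ∎

*Obstructions.* The *priority digraph* $\Gamma$ of $\mathcal L$ has vertex set $\mathcal A$. It has an arc $x\to y$ whenever $x$ precedes $y$ in some list of $\mathcal L$.

**Definition 4 (Switch and obstruction).** Let $B$ be a non-empty set of agents lying after $a$ and before $c$ in a list $L\in\mathcal L$. The triple $(a,B,c)$ is a *switch* in $L$ if
$$0<s(B)-s(a)<s(b)\quad\text{and}\quad s(c)<s(b)\qquad\text{for every }b\in B. \tag{1}$$
An *obstruction* is a switch $(a,B,c)$ together with a directed path from $c$ to $a$ in $\Gamma$ that avoids $B$.

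At a suitable capacity, the arrival of $a$ pushes out $B$ and makes room for $c$. In the example of [18], the sizes of $a,b,c$ are $1,2,1$, one hospital ranks $a\succ b\succ c$, and another ranks $c\succ a$.

### 1.2 Our results

**Theorem 5.** *A family of master lists is safe if and only if it has no obstruction.*

**Theorem 6.** *Given the sizes and an explicitly listed family $\mathcal L$ of master lists, one can find an obstruction, or determine that there is none, in polynomial time. If there is none, a stable matching of any instance that follows $\mathcal L$ can be computed in polynomial time.*

Sizes and capacities may be written in binary, and the number of distinct sizes is unbounded.

A generalised master list corresponds to the family of all orders that refine its class order. In a switch of this family, $c$ lies in a later class than $a$, so no path leads from $c$ to $a$. Theorem 5 therefore contains the existence theorem of [3].

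Suppose there are only two sizes. Then (1) forces $c$ to be small and all of $B$ to be large. The agent $a$ must be small, since otherwise $s(B)-s(a)$ is a multiple of the large size. It follows that $|B|=1$, which gives the following for singles and inseparable couples.

**Corollary 7.** *With two distinct sizes, a family is safe if and only if, whenever a list ranks a large agent $b$ after a small agent $a$ and before a small agent $c$, every path from $c$ to $a$ in $\Gamma$ passes through $b$.*

For example, each hospital may rank any couples first, then all singles, and then the remaining couples, with arbitrary orders inside the three groups.

*An example.* A safe family may have switches even when $\Gamma$ is strongly connected. Let $a,c$ have size 1 and let $b,b'$ have size 2. Take the lists $(a,b,b',c)$, $(a,b',c,b)$ and $(b',a,b,c)$. Every path from $c$ to $a$ uses both $b$ and $b'$, so this family is safe. Consider the following instance, in which all capacities are 2.

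| Agents | Hospitals |
|---|---|
| $a: h_2\succ h$ | $h: a\succ b\succ b'\succ c$ |
| $b: h_1\succ h$ | $h_1: c\succ b$ |
| $b': h\succ h_2$ | $h_2: b'\succ a$ |
| $c: h\succ h_1$ | |

Agent-proposing deferred acceptance rejects $c,b,b',a,b$ in turn. It ends in a matching blocked by $(c,h)$. However, $\{(a,h),(c,h),(b,h_1),(b',h_2)\}$ is stable.

*Several generalised master lists.* Fix a finite set of classes, each with a size, and a non-empty family $\mathcal M$ of orders on the classes. In an instance of HRS($\mathcal M$), every agent belongs to a class and has its size. Every hospital ranks the classes by an order in $\mathcal M$, and ranks agents within a class arbitrarily. The case $|\mathcal M|=1$ is that of [3].

A *class switch* is a sequence of classes $\alpha,\beta_1,\dots,\beta_k,\gamma$ that is sorted according to an order in $\mathcal M$ and whose sizes satisfy (1). Repetitions are allowed. The class switch is *cyclic* if the priority digraph of $\mathcal M$ has a path from $\gamma$ to $\alpha$.

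**Theorem 8.** *Fix the classes, their sizes and $\mathcal M$. If there is no cyclic class switch, every instance of HRS($\mathcal M$) has a stable matching, computable in polynomial time. Otherwise, deciding whether an instance has a stable matching is NP-complete, even when agents list at most two hospitals.*

Section 2 gives the test for obstructions. Section 3, the main part of the paper, gives the algorithm. Section 4 proves necessity and Theorem 8.

### 1.3 Related work

The closest result is the theorem on generalised master lists in [3]. Rodríguez and Manlove [19] prove existence under a master list on the other side of the market, which restricts the agents' preferences. Hoyer and Stroh-Maraun [12] give an algorithm that finds a stable matching when there is one, without a polynomial time bound. Relaxed notions of stability are studied in [3, 6, 13, 19], and capacity violations are allowed in [5]. To our knowledge, no necessary and sufficient condition on families of master lists was known, even for sizes 1 and 2.

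Our question follows Ergin [8], who characterised by forbidden cycles the priorities under which deferred acceptance is efficient. For existence, the classical sufficient condition is substitutability of each hospital's choice [17]. It fails at $h$ in the example above. Huang [14] allows complementarities and excludes certain odd cycles from a hypergraph of acceptable sets. His condition is sufficient but not necessary. Ehlers and Yenmez [7] study welfare and incentives under general constraints, including stability under greedy choice.

We use several known ideas. Our inner loop is the fixed-point form of deferred acceptance [1, 11]. Running deferred acceptance with modified choice functions is the approach of Hatfield and Kominers [10]. Our modification differs in that it is computed from the whole instance. Ordering agents by their influence on one another is used for couples in [2]. Master lists are treated systematically in [15].

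## 2 Switches and cuts

We first show that an additional applicant can create usable room only through a switch.

**Lemma 9.** *Let $P$ be a prefix of $L_h$ and let $c\notin P$. Suppose that $r(Y+a,P)>r(Y,P)$ and $r(Y+a,P)\ge s(c)$. Then $L_h$ has a switch $(a,B,c)$ such that every agent of $B$ is accepted in $Y$ and none fits $Y+a$.*

*Proof.* Take the shortest such $P$. Every shorter prefix $P'$ has $r(Y+a,P')\ge s(c)$, and hence $r(Y+a,P')\le r(Y,P')$. So every agent of $P$ that fits $Y+a$ also fits $Y$.

The two scans differ on $P$, so $a$ lies in $P$ and is accepted. Let $B$ be the set of agents of $P$ that are accepted in $Y$ but not in $Y+a$. They all come after $a$, and
$$0<s(B)-s(a)=r(Y+a,P)-r(Y,P)\le r(Y+a,P).$$
No $b\in B$ fits $Y+a$, so $s(b)>r(Y+a,P)\ge s(c)$. This gives (1). ∎

The next two lemmas concern a single list $L$. A *segment* of a set $W$ consists of members that are consecutive when $W$ is sorted by $L$.

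**Lemma 10.** *Let $W$ lie after $v$ and before $c$. Suppose that $s(W)>s(v)$ and that every agent of $W$ is larger than $c$. Then a proper initial segment of $W$ has size exactly $s(v)$, or there is a switch $(v',B,c)$ with $v'\in W+v$ and $B$ a segment of $W$.*

*Proof.* If some $w\in W$ precedes a larger $w'\in W$, then $(w,\{w'\},c)$ is a switch. Otherwise, let $B$ be the shortest initial segment with $s(B)>s(v)$. Its last agent $b$ is a smallest one, and $s(B)-s(v)\le s(b)$. If the inequality is strict, $(v,B,c)$ is a switch. If not, $s(B-b)=s(v)$. ∎

**Lemma 11.** *Let $y$ precede $c$, with $s(y)>s(c)$. Let $V,V'$ be sets of agents before $y$ with $0<s(V')-s(V)<s(y)$. Then there is a switch $(v,B,c)$ with $v\in V\cup V'$, where $B\subseteq V+y$ or $B$ is a segment of $V'$.*

*Proof.* Take a counterexample with $|V|+|V'|$ minimum. Every $v\in V\cup V'$ has $s(v)\ge s(y)$, since otherwise $(v,\{y\},c)$ is a switch. Let $v$ be the first agent of $V\cup V'$.

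- If $v$ is in both sets, delete it from both.
- If $v\in V\setminus V'$, then $s(V')>s(v)$. By Lemma 10, an initial segment of $V'$ has size $s(v)$. Delete it from $V'$ and delete $v$ from $V$.
- If $v\in V'\setminus V$, then $s(V+y)>s(v)$. By Lemma 10, a proper initial segment of $V+y$ has size $s(v)$. Delete it from $V$ and delete $v$ from $V'$.

In each case $s(V')-s(V)$ is unchanged, and $V'$ loses only an initial segment. We obtain a smaller counterexample. ∎

A *cut* is a partition $(U,S,C)$ of $\mathcal A$ in which every agent of $U$ precedes every agent of $C$ in every list. The set $S$ may be empty. The cut *separates* a switch $(a,B,c)$ if $a\in U$, $S\subseteq B$ and $c\in C$. There is no arc from $C$ to $U$, so a separated switch is not part of an obstruction.

There may be exponentially many switches, but few cuts are needed.

**Lemma 12.** *In polynomial time one can find either an obstruction or a family $\mathcal C$ of $O(|\mathcal L|n^4)$ cuts such that every switch is separated by a member of $\mathcal C$.*

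*Proof.* Consider each $L\in\mathcal L$ and each three agents $a,y,c$ appearing in this order in $L$. Let $T$ be the set of agents after $a$, up to and including $y$. Put $w(x)=s(x)$ for $x\in T$ and $w(x)=0$ otherwise. Let $d(x)$ be the least weight of a path from $c$ to $x$ in $\Gamma$, not counting $x$ itself. If there is no such path, let $d(x)=\infty$. We perform two steps.

1. If $d(a)<\infty$, take a lightest path from $c$ to $a$, and let $W$ be the set of agents of $T$ not on it. Test whether some $a'\in T+a$ and some segment $B'$ of $W$ form a switch $(a',B',c)$. If so, the path, followed by the arc $a\to a'$ when $a'\ne a$, leads from $c$ to $a'$ and avoids $B'$. Report an obstruction.

2. For each real $\theta$ with $0\le\theta<d(a)$, add to $\mathcal C$ the partition
$$U=\{x:d(x)>\theta\},\quad S=\{x:d(x)\le\theta<d(x)+w(x)\},\quad C=\{x:d(x)+w(x)\le\theta\}.$$
No arc goes from $C$ to $U$, so this is a cut. It has $a\in U$, $c\in C$ and $S\subseteq T$. There are at most $2n+1$ distinct such cuts.

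Suppose that no obstruction is reported, and let $(a,B,c)$ be a switch in $L$. Among the switches $(a',B',c)$ in $L$ with $B'\subseteq B$, choose one with $a'$ as late as possible. A cut that separates it also separates $(a,B,c)$, because $a\notin B$ and $a$ is not after $a'$. We may thus assume that $(a,B,c)$ is the chosen switch.

Let $y$ be the last agent of $B$, and use the notation above. By our choice,

$$\text{no switch }(v,B',c)\text{ in }L\text{ has }v\in T\text{ and }B'\subseteq B. \tag{2}$$

Taking $B'=\{y\}$ shows that every agent of $T$ has size at least $s(y)>s(c)$.

We claim that $d(a)>s(T\setminus B)$. Otherwise $s(W)=s(T)-d(a)\ge s(B)>s(a)$. Step 1 found no switch, so by Lemma 10 a proper initial segment $V'$ of $W$ has size $s(a)$. This segment does not contain $y$. By (1), the set $V=B-y$ satisfies $0<s(V')-s(V)<s(y)$. Lemma 11 now gives a switch that either violates (2) or would have been found in Step 1. This proves the claim.

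Hence the intervals $[d(x),d(x)+w(x))$ with $x\in T\setminus B$ do not cover $[0,d(a))$. An uncovered value $\theta$ gives a cut with $S\subseteq B$. ∎

Lemma 12 establishes the first part of Theorem 6.

## 3 Our algorithm

In this section $\mathcal L$ has no obstruction, $\mathcal C$ is the family from Lemma 12, and the instance follows $\mathcal L$.

The algorithm considers the agents in $n$ rounds. For each cut $(U,S,C)$ and hospital $h$, it looks ahead and asks what happens above the cut if the agents of $S$ never move past $h$. Agents that obtain something better than $h$ in this experiment are ignored by $h$ for as long as it has room for $S$. An agent that would instead arrive and trigger a switch is placed at $h$ in advance. We show that these two measures prevent every switch from operating, and that the final matching is stable in the original instance.

### 3.1 Heads and tails

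Number the agents $1,\dots,n$ in the order of one list of $\mathcal L$. The *level* of a cut $(U,S,C)$ is the largest agent of $U$. Every agent of $C$ is larger than the level. Here, and whenever agents are compared with $i$ or $j$, we refer to this numbering.

For a hospital $h$ and $1\le j\le n$, we define three parts of $L_h$.

- The *$j$-scope* is the shortest prefix containing the agents $1,\dots,j$.
- The *$j$-head* is the longest prefix containing only agents less than $j$.
- The *$j$-tail* is the part of the $j$-scope after the $j$-head.

Scopes and heads grow with $j$. We omit $j$ when it is clear.

**Lemma 13.** *Let $(a,B,c)$ be a switch in $L_h$ with $c$ in the $j$-scope. Every cut that separates it has level less than $j$, and $a$ lies in the $j$-head.*

*Proof.* Let $(U,S,C)$ separate the switch. The last agent $u$ of the scope satisfies $u\le j$ and is not before $c$. Hence $u\in C$, and the level is less than $j$. All agents of $L_h$ up to and including $a$ lie in $U$, so they are less than $j$. ∎

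For $Y,Y'\subseteq\mathcal N(h)$, write $Y\preceq_j Y'$ if $Y\subseteq Y'$ and the following holds:

> $r(Y',P)\le r(Y,P)$ for every prefix $P$ such that some agent $c$ of the $j$-scope, outside $P$, has $s(c)\le r(Y',P)$.

This relation is transitive. If $Y\preceq_j Y'$, then **every agent of the $j$-scope that fits $Y'$ also fits $Y$**. We use this fact throughout.

**Lemma 14.** *Let $Y\subseteq Y'\subseteq Y''\subseteq\mathcal N(h)$ lie in the $j$-scope, and let $Y''\setminus Y'$ lie in the $j$-tail. Then:*

*(a) $Y'\preceq_j Y''$.*

*(b) If $Y\preceq_j Y''$, then $Y\preceq_j Y'$.*

*Proof.* (a) Add the agents of $Y''\setminus Y'$ one at a time. If some step violates $\preceq_j$, Lemma 9 gives a switch $(a,B,c)$ with $a$ in the tail and $c$ in the scope. This contradicts Lemma 13.

(b) Let $Z$ agree with $Y''$ on the head and with $Y$ on the tail. By (a), $Z\preceq_j Y'$ and $Z\preceq_j Y''$. It suffices to show that $Y\preceq_j Z$.

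Suppose not. Take a shortest prefix $P$ with $r(Z,P)>r(Y,P)$ and $r(Z,P)\ge s(c)$ for some scope agent $c\notin P$. Since $Z$ and $Y''$ agree on the head and $Y\preceq_j Y''$, the last agent $y$ of $P$ is in the tail.

By minimality, $r(Z,P-y)\le r(Y,P-y)$. As $Y$ and $Z$ agree on the tail, this inequality can reverse at $y$ only if $y$ is accepted in $Y$ and does not fit $Z$. Hence $s(c)\le r(Z,P-y)<s(y)$. Since $Z\preceq_j Y''$, the agent $y$ does not fit $Y''$ either.

Consider the tail agents before $y$ that are accepted in $Z$, and those that are accepted in $Y''$. The total sizes of these two sets differ by $|r(Z,P-y)-r(Y'',P-y)|<s(y)$. If the difference were non-zero, Lemma 11 would give a switch $(v,B,c)$ with $v$ in the tail, contradicting Lemma 13. Thus $r(Y'',P)=r(Z,P)$, which contradicts $Y\preceq_j Y''$. ∎

### 3.2 Description of the algorithm

At the start of round $j$, each hospital $h$ has a *base* $K_j(h)\subseteq\mathcal N(h)$ inside its $j$-scope. It also has a collection of *locks*. A lock is a pair $(S,J)$ of subsets of $\mathcal N(h)$, and its *level* is the round in which it was created.

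A lock is *active* in round $j$ if its level is less than $j$ and $S$ lies in the $j$-scope. It is *open* for a set $Y$ if some agent of $S$ does not fit $Y$.

In round $j$ we use the following notions at $h$.

- An agent $a\in\mathcal N(h)\setminus Y$ in the $j$-scope *may join* $Y$ if every active lock $(S,J)$ with $a\in J$ is open for $Y$.
- A set is *$j$-reachable* if it is obtained from $K_j(h)$ by a sequence of such joins.
- A set $Y\supseteq K_j(h)$ is *$j$-admissible* if some $j$-reachable set $Y^+\supseteq Y$ has $Y^+\setminus Y$ in the $j$-tail.

Round $j$ is *monotone* if, at every hospital, $Y\preceq_j Y+a$ whenever $Y$ is $j$-reachable and $a$ may join $Y$. Lemma 19 shows that every round is monotone. The next lemma shows that a monotone round can be carried out.

**Lemma 15.** *Let round $j$ be monotone, and let $h$ be a hospital.*

*(a) The $j$-admissible sets are closed under union. If $Y\subseteq Y'$ are $j$-admissible, then $Y\preceq_j Y'$.*

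*(b) For every $X\subseteq\mathcal N(h)$, there is a largest $j$-admissible set $R_j(h,X)$ whose accepted members all lie in $X\cup K_j(h)$. It is computable in polynomial time. If $X\subseteq X'$, then $R_j(h,X)\preceq_j R_j(h,X')$.*

*Proof.* (a) We first treat reachable sets. Let $Y_0,Y_1,\dots$ and $Z_0,Z_1,\dots$ be two sequences of joins starting from $K_j(h)$. We show by induction on $k+l$ that $Y_k\cup Z_l$ is reachable and that $Y_k,Z_l\preceq_j Y_k\cup Z_l$.

Let $l\ge1$. Since $Z_{l-1}\preceq_j Y_k\cup Z_{l-1}$, every active lock that is open for $Z_{l-1}$ is open for $Y_k\cup Z_{l-1}$. So the agent that joins $Z_{l-1}$ either belongs to $Y_k\cup Z_{l-1}$ or may join it. Hence $Y_k\cup Z_l$ is reachable, and monotonicity gives
$$Y_k\preceq_j Y_k\cup Z_{l-1}\preceq_j Y_k\cup Z_l.$$
For $l=0$ these two conclusions are trivial. The relation for $Z_l$ follows by symmetry.

Now let $Y,Y'$ be admissible, with reachable supersets $Y^+,Y'^+$ as in the definition. The reachable set $Y^+\cup Y'^+$ shows that $Y\cup Y'$ is admissible. If $Y\subseteq Y'$, then $Y\preceq_j Y^+\preceq_j Y^+\cup Y'^+$, and the last set differs from $Y'$ only in the tail. Lemma 14(b) gives $Y\preceq_j Y'$.

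(b) The set $K_j(h)$ has the required property. By (a), an accepted member of a union of admissible sets is accepted in each of the sets that contain it. So the property is preserved by unions. This gives the largest set, and its monotonicity in $X$.

Given $W\supseteq K_j(h)$, we can find the largest admissible subset of $W$ as follows. Starting from $K_j(h)$, let agents of $W$ and of the tail join for as long as possible, and intersect the result with $W$. The order of the joins is irrelevant, because by (a) an open lock stays open.

Start with $W=\mathcal N(h)$. While the largest admissible subset of $W$ has an accepted member outside $X\cup K_j(h)$, delete that member from $W$. A deleted agent is not in $R_j(h,X)$, since by (a) it would be accepted there too. The process therefore ends with $R_j(h,X)$. ∎

Let $F\subseteq E$ be a set of pairs $(y,g)$, each with $y$ in the $j$-scope of $g$. A set $D\subseteq F$ is *justified in $F$* (in round $j$) if every $(y,g)\in D$ satisfies

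$$y\text{ does not fit }R_j(g',D(g'))\text{ for any }(y,g')\in F\text{ with }g'\succ_y g. \tag{3}$$

By Lemma 15(b), unions of justified sets are justified. Let $Q_j(F)$ be the largest justified set. It is computed by starting from $F$ and repeatedly deleting a pair that violates (3). By maximality, **a pair of $F$ belongs to $Q_j(F)$ if and only if it satisfies (3) with $D=Q_j(F)$**.

Let $E_j$ be the set of acceptable pairs of the agents $1,\dots,j$.

> **Algorithm 1.** Stable matching for a family without obstructions.
>
> 1. Set $K_1(h)=\emptyset$ for all $h$. Initially there are no locks.
> 2. For $j=1,\dots,n$:
>    1. Compute $D_j=Q_j(E_j)$, and set $K_{j+1}(h)=R_j(h,D_j(h))$ for all $h$.
>    2. For each cut $(U,S,C)\in\mathcal C$ of level $j$ and each hospital $h$ with $S\subseteq\mathcal N(h)$:
>       - For each hospital $g$, let $\Pi_g$ be the shortest prefix of $L_g$ containing $U$.
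>       - Let $F=\{(y,g)\in E:y\in\Pi_g\}\setminus\{(b,g):b\in S,\ h\succ_b g\}$, and compute $Q=Q_j(F)$.
>       - Let $J$ be the set of $y\in\mathcal N(h)$ that fit $R_j(g,Q(g))$ for some $(y,g)\in F$ with $g\succ_y h$.
>       - Create the lock $(S,J)$ at $h$.
> 3. Return $M$, where $M(h)$ is the set of accepted members of $K_{n+1}(h)$.

The bases grow with $j$. For a cut of level $j$, the prefix $\Pi_g$ contains the $j$-head, because $j\in U$. It is contained both in the $j$-scope and in $U\cup S$.

### 3.3 Correctness

Call a collection $(Y_g)_{g\in\mathcal H}$ *consistent* if, whenever $y$ is accepted in $Y_g$ and $g'\succ_y g$, the agent $y$ does not fit $Y_{g'}$.

**Lemma 16.** *If rounds $1,\dots,j$ are monotone, then $K_{j+1}$ is consistent and all its accepted agents are at most $j$.*

*Proof.* We use induction, starting from the empty bases $K_1$. Let $y$ be accepted in $K_{j+1}(g)$ and let $g'\succ_y g$. If $y\in D_j(g)$, then $y\le j$, and (3) says that $y$ does not fit $K_{j+1}(g')$.

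Otherwise $y\in K_j(g)$. We have $K_j\preceq_j K_{j+1}$ at every hospital, so $y$ is accepted in $K_j(g)$. By induction, $y<j$ and $y$ does not fit $K_j(g')$. Hence it does not fit $K_{j+1}(g')$. ∎

The next lemma compares a later round with an earlier one.

**Lemma 17.** *Let $i<j$, let rounds $1,\dots,j-1$ be monotone, and let $Y$ be $j$-admissible at $g$. Let $\Sigma$ be the $i$-scope of $g$.*

*(a) The set $Y\cap\Sigma$ is $i$-admissible.*

*(b) Let $\Pi\subseteq\Sigma$ be a prefix containing the $i$-head, and let $X$ contain the accepted members of $Y$ in $\Pi$. Then $Y\cap\Pi\subseteq R_i(g,X)$, and every agent of $\Pi$ that fits $R_i(g,X)$ fits $Y$.*

*Proof.* (a) It suffices to treat $i=j-1$. The base $K_j(g)$ is $i$-admissible. Let $K^+$ be an $i$-reachable superset that differs from it only in the $i$-tail. Let $K_j(g)=Y_0,\dots,Y_m=Y^+$ be a sequence of joins witnessing that $Y$ is $j$-admissible. Put $Z_k=K^+\cup(Y_k\cap\Sigma)$.

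We claim that every $Z_k$ is $i$-reachable. This holds for $Z_0=K^+$. By Lemma 14(a), $Y_k\cap\Sigma\preceq_i Z_k$. A lock that is active in round $i$ is also active in round $j$, and if it is open for $Y_k$ then it is open for $Z_k$. So if the agent joining $Y_k$ lies in $\Sigma\setminus Z_k$, it may join $Z_k$ in round $i$. This proves the claim.

Finally, $K_i(g)\subseteq Y\cap\Sigma\subseteq Z_m$. The last two sets differ only in the $i$-tail, since the $i$-head lies in the $j$-head.

(b) Let $Y'=(Y\cap\Pi)\cup K_i(g)$. This set differs from $Y\cap\Sigma$ only in the $i$-tail, so it is $i$-admissible. It agrees with $Y$ on $\Pi$, and its accepted members lie in $X\cup K_i(g)$. Hence $Y'\preceq_i R_i(g,X)$, which gives both statements. ∎

We now show that the prediction made by a lock remains valid in later rounds.

**Lemma 18.** *Let rounds $1,\dots,j-1$ be monotone, and let $(Y_g)$ be a consistent collection of $j$-admissible sets. Let $(S,J)$ be a lock at $h$ of level $i<j$, and suppose that every agent of $S$ fits $Y_h$. Then every $y\in J$ fits $Y_g$ for some $g\succ_y h$.*

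*Proof.* Let $\Pi_g$, $F$ and $Q$ be as in the construction of the lock. Put
$$D=\{(y,g):y\in\Pi_g\text{ and }y\text{ is accepted in }Y_g\}.$$
By consistency, no agent of $S$ is accepted at a hospital that it ranks below $h$. Thus $D\subseteq F$.

By Lemma 17(b), every agent of $\Pi_g$ that fits $R_i(g,D(g))$ fits $Y_g$. Together with consistency, this shows that $D$ is justified in $F$ in round $i$. Hence $D\subseteq Q$.

An agent $y\in J$ fits $R_i(g,Q(g))$ for some $(y,g)\in F$ with $g\succ_y h$. It therefore fits $R_i(g,D(g))$, and so it fits $Y_g$. ∎

**Lemma 19.** *Every round is monotone.*

*Proof.* Assume that the rounds before $j$ are monotone and that round $j$ is not. Take a $j$-reachable set $Y$ at some hospital $h$, and an agent $a$ that may join it, with $Y\not\preceq_j Y+a$. Choose them so that the sequence of joins producing $Y$ is as short as possible. Then every set $Z$ of this sequence satisfies $Z\preceq_j Y$.

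By Lemma 9, there is a switch $(a,B,c)$ with $c$ in the $j$-scope, such that all of $B$ is accepted in $Y$ and no agent of $B$ fits $Y+a$. Let $(U,S,C)\in\mathcal C$ separate this switch. By Lemma 13, its level $i$ is less than $j$. Since $S\subseteq B\subseteq Y$, round $i$ created a lock $(S,J)$ at $h$ for this cut, and the lock is active in round $j$. Let $\Pi_g$, $F$ and $Q$ be as in its construction.

*Step 1: $J$ contains no agent of $S$, and no accepted member of $Y+a$ in $\Pi_h$.*

All agents of $S$ fit $Y$, so they fit every set of the sequence. The lock is therefore never open along the sequence, and $J$ is disjoint from $(Y+a)\setminus K_j(h)$.

In particular, all agents of $S$ fit $K_j(h)$. The collection $K_j$ is consistent by Lemma 16. By Lemma 18, every agent of $J$ fits the base of a hospital that it prefers to $h$. By consistency, no such agent is accepted in $K_j(h)$.

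It remains to check that any of the agents named in Step 1 that belongs to $K_j(h)$ is accepted there. For agents of $S$ we have just seen this. For the others, apply Lemma 17(a) to $K_j(h)$ and to $Y+a$, which are both $j$-reachable. Their restrictions to the $i$-scope are $i$-admissible, and hence are related by $\preceq_i$. So an agent of $\Pi_h$ that fits $Y+a$ also fits $K_j(h)$. This completes Step 1.

*Step 2: $a\in R_i(h,Q(h))$, and no $b\in S$ fits $R_i(g,Q(g))$ for any $(b,g)\in F$.*

Let $y\in\Pi_h$ be accepted in $Y+a$. Then $(y,h)\in F$ and $y\notin J$, so $(y,h)$ satisfies (3) and belongs to $Q$. We may therefore apply Lemma 17(b) to $Y+a$ with $X=Q(h)$.

As $a\in U\subseteq\Pi_h$, this gives $a\in R_i(h,Q(h))$. It also shows that no agent of $S\cap\Pi_h$ fits $R_i(h,Q(h))$. Every other pair $(b,g)\in F$ with $b\in S$ has $g\succ_b h$. For these pairs the statement holds because $b\notin J$.

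*Step 3: $a$ was already placed in the base in round $i$.*

Let $Q_U$ consist of the pairs of $Q$ whose agent is in $U$. All other pairs of $Q$ have their agent in $S$. By Step 2, the accepted members of $R_i(g,Q(g))$ lie in $Q_U(g)\cup K_i(g)$. Hence
$$R_i(g,Q_U(g))=R_i(g,Q(g))\quad\text{for every }g.$$
The set $F$ contains every acceptable pair of every agent of $U$, and $U\subseteq\{1,\dots,i\}$. So $Q_U$ is justified in $E_i$, and $Q_U\subseteq D_i$. Consequently,
$$a\in R_i(h,Q_U(h))\subseteq R_i(h,D_i(h))=K_{i+1}(h)\subseteq K_j(h)\subseteq Y.$$
This contradicts $a\notin Y$. ∎

**Lemma 20.** *The output $M$ of Algorithm 1 is a stable matching.*

*Proof.* Scanning respects capacities. By Lemma 16, the collection $K_{n+1}$ is consistent, so no agent is accepted twice. Thus $M$ is a matching.

Suppose that an agent $y$ belongs to a blocking pair. Then $y$ fits $K_{n+1}(h)$ for some $h\succ_y M(y)$. Let $h$ be the best such hospital for $y$, and put $Y=K_{n+1}(h)=R_n(h,D_n(h))$. We have $y\notin Y$, since otherwise $y$ would be accepted. By the choice of $h$, the pair $(y,h)$ satisfies (3), so it belongs to $D_n$.

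The set $Y+y$ is not $n$-admissible. If it were, Lemma 15(a) would place its accepted members in $D_n(h)\cup K_n(h)$, contradicting the maximality of $Y$.

Let $Y^+$ be an $n$-reachable superset of $Y$ that differs from it only in the tail. Then $y$ neither belongs to $Y^+$ nor may join it, since either would make $Y+y$ admissible. So some active lock $(S,J)$ with $y\in J$ is not open for $Y^+$. Every agent of $S$ fits $Y^+$, and therefore fits $Y$.

Apply Lemma 18 with $j=n$ to the collection $K_{n+1}$. It shows that $y$ fits $K_{n+1}(g)$ for some $g\succ_y h$. This contradicts the choice of $h$. ∎

*Running time.* The algorithm computes at most $n+|\mathcal C||\mathcal H|$ sets $Q_j(F)$, each by at most $|E|$ deletions. Each hospital has at most $|\mathcal C|$ locks, so every evaluation of $R_j$ takes polynomial time by Lemma 15. Sizes and capacities are only added, subtracted and compared.

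This completes the proof of Theorem 6 and of the sufficiency in Theorem 5.

## 4 Non-existence and NP-hardness

In the instances of this section, every agent lists at most two hospitals. An agent is *displaced* if it is not matched to its first choice. By Proposition 3, in a stable matching each hospital scans the agents for which it is the first choice, together with the displaced agents for which it is the second. We use two gadgets.

**Links.** Let $x\to y$ be an arc of $\Gamma$. A *link from $x$ to $y$* is a hospital with list $x\succ y$ and capacity $\max\{s(x),s(y)\}$. It is the second choice of $x$ and the first choice of $y$. In a stable matching, $y$ is displaced if and only if $x$ is.

**Switch hospitals.** For a switch $(a,B,c)$, take a hospital that lists exactly these agents, in the order of the master list containing the switch. Its capacity is $q=\max\{s(B),\,s(a)+s(c)\}$. It is the second choice of $a$ and the first choice of the others. By (1),
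$$s(B)+s(c)>q\qquad\text{and}\qquad s(a)+s(b)>q\ \text{ for all }b\in B.$$
So the hospital accepts exactly $\{a,c\}$ if $a$ is displaced, and exactly $B$ otherwise. In a stable matching, each $b\in B$ is displaced if and only if $a$ is, while $c$ is displaced if and only if $a$ is not.

**Lemma 21.** *A family with an obstruction is not safe.*

*Proof.* Let $(a,B,c)$ be the switch, and let $c=x_0,x_1,\dots,x_k=a$ be a simple path that avoids $B$. Create the switch hospital, and a link from $x_{t-1}$ to $x_t$ for each $t$. All other agents have empty lists. This instance follows the family.

In a stable matching, the links force $a$ to be displaced exactly when $c$ is. The switch hospital forces the opposite. Hence there is no stable matching. ∎

Lemmas 20 and 21 establish Theorem 5.

*Proof of Theorem 8.* Suppose that there is no cyclic class switch. Extend each hospital's list to an order on all agents that respects its class order. An obstruction in the resulting family would give a cyclic class switch, on replacing agents by their classes. So there is no obstruction, and Theorem 6 applies.

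Now fix a cyclic class switch $\alpha,\beta_1,\dots,\beta_k,\gamma$. Membership in NP is clear. We reduce from deciding whether a digraph has a *kernel*, which is NP-complete [4, 16]. A kernel is a vertex set $Z$ such that $v\in Z$ if and only if $v$ has no out-neighbour in $Z$.

The classes of the switch lie in one strongly connected component of the priority digraph of $\mathcal M$. A link can also join two agents of the same class. So any agent of these classes can be connected to any other by a *wire*, that is, a bounded chain of links through new agents. The two ends of a wire are displaced together.

Given a digraph, we build the following instance.

- For each vertex $v$, create an agent $z_v$ of class $\alpha$. For each arc $(v,u)$, create an agent $x_{vu}$ of class $\alpha$.
- For each $v$, create a hospital of capacity $s(z_v)$ that ranks the agents $x_{vu}$ above $z_v$. It is their second choice and the first choice of $z_v$. Thus $z_v$ is displaced if and only if some $x_{vu}$ is.
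- For each arc $(v,u)$, create a switch hospital on new agents $(a,B,c)$ of the classes in the class switch. Wire its agent $c$ to $x_{vu}$.
- For each $u$, arrange the switch hospitals of the arcs entering $u$ in a row. Wire $z_u$ to the agent $a$ of the first one. Wire one agent of $B$ in each to the agent $a$ of the next.

In a stable matching, every agent $a$ in the row of $u$ is displaced exactly when $z_u$ is. So $x_{vu}$ is displaced exactly when $z_u$ is not. Therefore $\{v:z_v\text{ is not displaced}\}$ is a kernel.

Conversely, given a kernel $Z$, mark $z_v$ as displaced exactly when $v\notin Z$, and propagate the marks along the wires and switches. The rule of every gadget is then satisfied. Let each agent apply to its first choice, and let each marked agent also apply to its second choice if it has one. Let each hospital scan its applicants. The agents refused by their first choice are exactly the marked ones, so the result is a stable matching by Proposition 3. ∎

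**Discussion.** We have characterised the families of master lists that guarantee a stable matching in the HRS setting. These families can be recognised, and their instances solved, in polynomial time.

The Rural Hospitals Theorem of [3] does not extend to them. Suppose that two lists order two agents of different sizes in opposite ways. Two hospitals following these lists, each with room for one of the two agents, can then give two stable matchings with different occupancies.

Two questions remain open. First, our master lists rank all agents, and the numbering in Section 3.1 depends on this. Does Theorem 5 hold for lists that rank only some of the agents? Second, Lemma 21 may assign one master list to several hospitals. Which priority profiles guarantee stability when the set of hospitals is also fixed?
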